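# Learnable Classification Problems That No Generalizing Label Distribution Model Fits with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) classifies by predicting a distribution over labels and returning its largest entry. Its guarantees combine a margin with a Rademacher bound for a model fixed before the data are seen. We prove that some very easy problems admit no such analysis, whatever the model.

Consider $m$ well-separated clusters of finitely supported sequences under the maximum norm, where the nearest neighbor rule makes at most $m$ mistakes. Every model whose worst-case Rademacher complexity tends to zero has arbitrarily small advantage over a constant prediction on some such distribution. This holds for every Lipschitz loss.

For two labels we also determine the cost of a margin. For partial concept classes of VC dimension $d$ on $N$ instances, the best model with constant margin has Rademacher complexity $\Theta(\min\{1,\sqrt{d\ln(eN/d)/n}\})$ on $n$ examples in the worst case. For prototype classifiers with distance gap $K$ in the sequence space, the best limiting complexity at full margin is exactly $1/\lceil\log_3K\rceil$. Finally, the countable problems that do admit a generalizing model with a margin form a non-Borel set, so no combinatorial dimension determined by finite subproblems characterizes them.

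## 1. Introduction

LDL (Geng, 2016) describes an instance by the degree to which each label applies. When it is used for classification, training measures the error of the whole distribution, while testing depends only on the top label. Wang & Geng (2021) call this the *objective mismatch*. They address it with the label distribution margin. A prediction that is close enough to the target has the correct top label, and Rademacher complexity transfers closeness from the sample to the population.

Their model is linear, but the argument applies to any model with vanishing Rademacher complexity. This raises a basic question.

> If a classification problem is learnable, is there always a label distribution model that generalizes and fits the problem with a margin?

There is reason to expect so. Large-margin linear classification cannot be represented by any single-label class of dimension-free VC dimension (Bourneuf et al., 2026). A label distribution model represents it easily, because its degrees can change gradually between the classes. Graded outputs might remove every obstruction of this kind.

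We show that they do not. The contributions are as follows.

- **Impossibility.** On separated clusters in the maximum norm, no fixed model and bounded loss with vanishing Rademacher complexity can guarantee to fit true labels better than random ones by a positive amount (Theorem 1).
- **The optimal cost on a finite domain.** For two labels and $N$ instances, the VC dimension $d$ is replaced by $d\ln(eN/d)$. This is always sufficient and sometimes necessary (Theorem 2).
- **An exact limit.** We find the smallest limiting complexity for prototype classifiers in general metric spaces (Theorem 3).
- **No characterizing dimension.** Even among problems learnable with one mistake, the best model can generalize arbitrarily slowly, and its existence is not a Borel property (Theorem 4).

Section 2 reviews related work, Section 3 gives definitions, and Section 4 states the results. Sections A–D contain the proofs.

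## 2. Related Work

**Classification with LDL.** Wang & Geng (2019; 2021) bound classification error through the $L_1$ error of the predicted distribution and the complexity of a given model. We optimize over all models.

**Single-label completions.** Alon et al. (2021) express assumptions on the data by partial concept classes. They construct a class of VC dimension one whose $\pm1$-valued completions all have infinite VC dimension. Cheung et al. (2023) give an online learnable example, and Bourneuf et al. (2026) prove unbounded VC dimension for completions of large-margin halfspaces. On $N$ instances, completions of VC dimension $O(d\log^2N)$ always exist (Alon et al., 2021). The construction of Pabbaraju (2026) gives a lower bound $\Omega(\log N)$ for $d=1$. The halfspace example shows that such lower bounds need not extend to real-valued models.

**Margins and uniform convergence.** Ben-David et al. (2002) prove limits on Euclidean embeddings. Ashlagi et al. (2026) exhibit a class that is learnable at every margin but has no suitable Banach space embedding. They also show that prototype classifiers with gap above three are learnable in every metric space. Margin bounds for metric data (von Luxburg & Bousquet, 2004; Gottlieb et al., 2014) depend on covering numbers or doubling dimension. Shalev-Shwartz et al. (2010) and Nagarajan & Kolter (2019) show that uniform convergence can fail for a given loss or algorithm. To our knowledge, no earlier result excludes all real-valued models for a learnable two-label problem.

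**Techniques.** Our lower bounds are hybrid arguments. The distributions in Lemma 2 resemble those used for the communication complexity of $\ell_\infty$ distance (Saks & Sun, 2002; Bar-Yossef et al., 2004) and for metric cotype (Mendel & Naor, 2008). Here each hybrid step is charged to Rademacher complexity. The upper bound in Theorem 2 combines the one-inclusion predictor (Haussler et al., 1994) with the minimax view of boosting (Freund & Schapire, 1996). Non-Borel phenomena similar in spirit to Theorem 4 occur in topological dynamics (Darji & García-Ramos, 2021).

## 3. Preliminaries

For a nonempty, uniformly bounded class $\mathcal G$ of real functions on $\mathcal X$, let

$$R_n(\mathcal G)=\sup_{x_1,\dots,x_n\in\mathcal X}\ \mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(x_i),$$

where the $\sigma_i$ are independent uniform signs. We say that $\mathcal G$ **generalizes** if $R_n(\mathcal G)\to0$. Up to measurability, this is equivalent to distribution-free uniform convergence and to agnostic learnability under the absolute loss (Bartlett et al., 1996; Alon et al., 1997).

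We use three standard facts (Mohri et al., 2018).

- Taking the convex hull does not change $R_n$.
- Composing with a $\lambda$-Lipschitz real function multiplies $R_n$ by at most $\lambda$.
- If, on every sample of size $n$, the class lies within maximum-norm distance $\varepsilon$ of $M$ vectors in $[-1,1]^n$, then

$$R_n(\mathcal G)\le\varepsilon+\sqrt{2\ln M/n}.\tag{1}$$

An **LDL model** $\mathcal F$ is a class of maps $f=(f_1,\dots,f_m)$ from $\mathcal X$ to distributions on $\mathcal Y=\{1,\dots,m\}$. Put $R_n(\mathcal F)=\max_jR_n(\{f_j:f\in\mathcal F\})$.

With two labels $\pm1$, we encode a label distribution by $g=f_+-f_-\in[-1,1]$. Its label distribution margin is $|g|$.

A **partial class** $\mathcal P$ consists of concepts $h:\mathcal X\to\{+1,-1,*\}$. The value $*$ marks instances where no label is required, because they do not occur under $h$ or because the labels tie. The VC dimension is the largest size of a set on which all $\pm1$ patterns occur.

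**Definition.** A **soft completion** of $\mathcal P$ is a class $\mathcal G\subseteq[-1,1]^{\mathcal X}$ such that each $h\in\mathcal P$ agrees with some $g\in\mathcal G$ wherever $h\ne*$.

Requiring full margin is only a normalization. If a model has the correct top labels with margin $\alpha>0$, then clipping $g/\alpha$ to $[-1,1]$ gives a soft completion and multiplies $R_n$ by at most $1/\alpha$.

Call $\mathcal P$ a **one-mistake class** if there are no $h,h',x,x'$ with

$$h(x)=h(x')=h'(x)=+1,\qquad h'(x')=-1.\tag{2}$$

Such a class has VC dimension at most one and is learned with at most one mistake. The learner predicts $-1$ until it sees a positive instance $x_0$. It then predicts $+1$ at $x$ exactly when some concept labels both $x_0$ and $x$ positive.

Finally, $c_{00}$ denotes the finitely supported real sequences with the maximum norm. It contains every finite metric space isometrically, through $a\mapsto(\operatorname{dist}(a,b))_b$.

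## 4. Theoretical Results

### 4.1. Separated Clusters

A finitely supported distribution on $\mathcal X\times\mathcal Y$ is **$K$-separated** if there are centers $c_1,\dots,c_m$, at mutual distances at least $2K$, such that $\operatorname{dist}(x,c_y)\le1$ for every example $(x,y)$. For $K\ge3$, the nearest neighbor rule can err only on the first example of each cluster.

A model together with a loss gives a family $\mathcal L$ of functions $\ell(x,y)$. Put $R_n(\mathcal L)=\max_yR_n(\{\ell(\cdot,y):\ell\in\mathcal L\})$.

**Theorem 1.** Let $m\ge2$ and $K,n\ge1$ be integers. Let $\mathcal X=[0,mK]^q$ with the maximum norm, where $q=2mK\cdot2^n$. For every uniformly bounded family $\mathcal L$ there is a $K$-separated distribution such that

$$\mathbb E\,\ell(x,y)\ \ge\ \mathbb E\Big[\frac1m\sum_{j=1}^m\ell(x,j)\Big]-mK\,R_n(\mathcal L)\qquad\text{for all }\ell\in\mathcal L.$$

The first term on the right is the loss on uniformly random labels. The family need not be continuous or convex, and it may depend on $n$.

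**Corollary 1.** Let $\mathcal F$ be a generalizing LDL model on $c_{00}$, and let the loss $\varphi(p,y)$ be Lipschitz in the predicted distribution $p$. For every $K$ and $\gamma>0$ there is a $K$-separated distribution such that

$$\mathbb E\,\varphi(f(x),y)\ge\min_p\frac1m\sum_j\varphi(p,j)-\gamma\qquad\text{for all }f\in\mathcal F.$$

For $\varphi(p,y)=-p_y$, the true label receives average degree at most $1/m+\gamma$. The $\rho$-margin loss of Wang & Geng (2021) equals one unless $p_y>1/2$. Its expectation is therefore at least $1-1/m-\gamma$ on some separated distribution, for any bounded feature map and any bound on the weights.

For a large family of norms, either a kernel model fits small separated clusters or no generalizing model does. For $0<r<s/2$, let $\mathcal C(r,s)$ have one concept for each pair $c_+,c_-\in\mathcal X$ at distance at least $s$. The concept equals $\pm1$ within distance $r$ of $c_\pm$, and $*$ elsewhere.

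**Corollary 2.** Let $\mathcal X$ be the unit ball of an infinite-dimensional Banach space $E$ with an unconditional basis.

1. If $E$ contains the spaces $\ell_\infty^q$ with uniformly bounded distortion, then for some $s>0$ no $\mathcal C(r,s)$ has a generalizing soft completion.
2. Otherwise, for each $s>0$ some $\mathcal C(r,s)$ has a soft completion by clipped kernel predictors with $R_n=O(n^{-1/2})$.

### 4.2. The Optimal Cost on a Finite Domain

**Theorem 2.** Let $1\le d\le N$ and $\kappa_n=\min\{1,\sqrt{d\ln(eN/d)/n}\}$.

1. Every partial class of VC dimension at most $d$ on $N$ instances has a soft completion with $R_n\le6\kappa_n$ for all $n$.
2. There is such a class, learnable with at most $d$ mistakes, whose soft completions all satisfy $R_n\ge\kappa_n/10$ for all $n$.

Thus a one-mistake problem on $b$-bit inputs can require order $b$ examples before the complexity of any soft completion becomes small, and order $b$ always suffices.

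### 4.3. Prototype Classifiers

For a metric space $\mathcal X$ and $K>1$, let $\mathcal P_K(\mathcal X)$ have one concept for each $c\in\mathcal X$. The concept equals $+1$ when $\operatorname{dist}(c,x)\le1$, equals $-1$ when $\operatorname{dist}(c,x)\ge K$, and is $*$ elsewhere. For $K>3$ the triangle inequality excludes (2).

**Theorem 3.** Let $L=\lceil\log_3K\rceil$.

1. Every $\mathcal P_K(\mathcal X)$ has a soft completion with $R_n\le1/L+\sqrt{2\ln(n(L+1))/n}$ for all $n$.
2. Every soft completion of $\mathcal P_K(c_{00})$ has $R_n\ge1/L$ for all $n$.

Classification becomes learnable as soon as $K>3$, but on $c_{00}$ no finite gap allows a generalizing soft completion.

### 4.4. No Characterizing Dimension

Identify a countable partial class with a matrix in $\{+1,-1,*\}^{\mathbb N\times\mathbb N}$, with the product topology.

**Theorem 4.**

1. Let $r_n\to0$ with $0<r_n\le1/2$. Some countable one-mistake class has a generalizing soft completion, yet all its soft completions satisfy $R_n\ge r_n$ for all $n$.
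2. The set of countable one-mistake classes that have a generalizing soft completion is complete analytic. In particular, it is not Borel.

Call $\delta$ a *dimension* if $\delta(\mathcal P)=\sup_A\delta_0(A)$, where $A$ ranges over the finite submatrices and $\delta_0$ is any function into $[0,\infty]$. The VC and Littlestone dimensions are examples. Every dimension is Borel, being a countable supremum of locally constant functions.

Hence no Borel condition on countably many dimensions characterizes the existence of a generalizing soft completion. This includes conditions such as "finite at every scale". Single-label completions behave differently: by compactness, their least VC dimension is itself a dimension.

## 5. Conclusion

The objective mismatch cannot always be removed by changing the features, the loss or the description degrees. The obstruction applies to models fixed before the data are seen and analyzed through a margin and distribution-free uniform convergence. It does not apply to models constructed from the data, such as the nearest neighbor rule. Whether Corollary 2 holds without an unconditional basis remains open.

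---

All four proofs use the following definition and lemmas. Let $\mu,\mu'$ be distributions on $H\times X$, where $H$ and $X$ are finite.

**Definition.** The distributions $\mu$ and $\mu'$ are **$n$-linked** if there are jointly distributed $(h_\sigma)_{\sigma\in\{\pm1\}^n}$ in $H$ and $x_1,\dots,x_n$ in $X$ with the following property. For every fixed $\sigma$ and $i$, the pair $(h_\sigma,x_i)$ has law $\mu$ if $\sigma_i=+1$ and law $\mu'$ if $\sigma_i=-1$.

The relation is symmetric, by replacing $\sigma$ with $-\sigma$. Every $\mu$ is linked to itself, by repeating one draw. Products of $n$-linked pairs are $n$-linked, by taking independent witnesses.

**Lemma 1.** If $\mu$ and $\mu'$ are $n$-linked and $g_h\in\mathcal G$ for each $h\in H$, then

$$|\mathbb E_\mu\,g_h(x)-\mathbb E_{\mu'}\,g_h(x)|\le2R_n(\mathcal G).$$

**Proof of Lemma 1.** For each outcome of the witnesses,

$$R_n(\mathcal G)\ge\mathbb E_\sigma\frac1n\sum_i\sigma_ig_{h_\sigma}(x_i).$$

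The expectation of the right-hand side is $\frac12(\mathbb E_\mu g_h(x)-\mathbb E_{\mu'}g_h(x))$. Symmetry gives the absolute value. $\square$

Let $\nu$ be a distribution on a finite abelian group $\Gamma$. Write $[\nu]$ for the law of $(c,c+v)$, where $c$ is uniform and $v\sim\nu$ is independent of $c$. For an integer $t$, let $\nu^{(t)}$ be the law on $\Gamma^n$ obtained by drawing $n$ independent blocks from $\nu$ and multiplying one uniformly chosen block by $t$. Thus $\nu^{(1)}=\nu^{\otimes n}$.

**Lemma 2.** If $\nu$ is invariant under negation, then $[\nu^{(t+1)}]$ and $[\nu^{(t-1)}]$ are $n$-linked, by witnesses in which every $h_\sigma$ is uniform on $\Gamma^n$.

**Proof of Lemma 2.** Draw independently a uniform $u\in\Gamma^n$, blocks $v_1,\dots,v_n\sim\nu$, and a uniform permutation $\pi$ of $\{1,\dots,n\}$. Let $\bar v_l\in\Gamma^n$ equal $v_l$ in block $\pi(l)$ and zero elsewhere. Set

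$$h_\sigma=u-\sum_l\sigma_l\bar v_l,\qquad x_i=u+t\bar v_i.$$

Then $h_\sigma$ is uniform and independent of

$$x_i-h_\sigma=(t+\sigma_i)\bar v_i+\sum_{l\ne i}\sigma_l\bar v_l.$$

Since $\nu$ is invariant under negation, this difference has law $\nu^{(t+\sigma_i)}$. $\square$

Below, $\mathbb Z_Q$ carries the cyclic distance, and its powers carry the maximum of the coordinate distances.

## A. Proof of Theorem 1

The proof moves an instance from one cluster to another through a chain of links whose length does not depend on $n$.

Let $Q=2mK$, $\Sigma=\{\pm1\}^n$ and $\Gamma=\mathbb Z_Q^\Sigma$, with unit vectors $e_s$ for $s\in\Sigma$. The cycle $\mathbb Z_Q$ embeds isometrically in $[0,mK]^Q$, so we regard $\Gamma$ as a subset of $\mathcal X$.

Each triple $h=(c,s,\epsilon)\in\Gamma\times\Sigma\times\{\pm1\}$ specifies centers

$$c_y=c+2Ky\,\epsilon\,e_s,\qquad y=1,\dots,m.$$

Their mutual distances are at least $2K$. For $t\in\mathbb Z_Q$, let $\mu_t$ be the law of $(h,x)$, where $h$ is uniform and

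$$x=c+t\epsilon\,e_s+\sum_{s'\ne s}\xi_{s'}e_{s'}$$

with independent uniform signs $\xi_{s'}$. Under $\mu_{2Ky}$ we have $\operatorname{dist}(x,c_y)\le1$.

**Lemma 3.** For every $t$, the laws $\mu_{t+1}$ and $\mu_{t-1}$ are $n$-linked.

**Proof of Lemma 3.** Draw independently a uniform $u\in\Gamma$, uniform signs $(\epsilon_\tau)_{\tau\in\Sigma}$, and a uniform permutation $\pi$ of $\Sigma$. Set

$$x_i=u+\sum_{\tau\in\Sigma}\epsilon_\tau\tau_i\,e_{\pi(\tau)},\qquad c^\sigma=u-t\epsilon_\sigma e_{\pi(\sigma)},\qquad h_\sigma=(c^\sigma,\pi(\sigma),\epsilon_\sigma).$$

For fixed $\sigma$, the point $c^\sigma$ is uniform and independent of $\pi$ and the signs. Hence $h_\sigma$ is uniform. Moreover,

$$x_i-c^\sigma=(t+\sigma_i)\epsilon_\sigma e_{\pi(\sigma)}+\sum_{\tau\ne\sigma}\epsilon_\tau\tau_i\,e_{\pi(\tau)}.$$

Given $h_\sigma$, the coordinates in the last sum are independent uniform signs. So $(h_\sigma,x_i)$ has law $\mu_{t+\sigma_i}$. $\square$

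**Proof of Theorem 1.** Define

$$a_\ell(x,y)=\frac1m\sum_j\ell(x,j)-\ell(x,y).$$

For each $h$, let $Z_h$ be the finite set of $(x,y)\in\Gamma\times\mathcal Y$ with $\operatorname{dist}(x,c_y)\le1$. Every distribution $D$ on $Z_h$ is $K$-separated. By the minimax theorem,

$$v_h:=\min_D\sup_{\ell\in\mathcal L}\mathbb E_D\,a_\ell=\sup_{\ell\in\operatorname{conv}\mathcal L}\ \min_{z\in Z_h}a_\ell(z).$$

It suffices to prove that $v:=\min_hv_h\le mKR_n(\mathcal L)$.

Fix $\eta>0$. For each $h$ choose $\ell_h\in\operatorname{conv}\mathcal L$ with $a_{\ell_h}\ge v-\eta$ on $Z_h$, and put

$$A_{y,j}=\mathbb E_{(h,x)\sim\mu_{2Ky}}\,\ell_h(x,j).$$

Under $\mu_{2Ky}$, the example $(x,y)$ lies in $Z_h$. Averaging over $y$ gives

$$v-\eta\le\frac1m\sum_y\Big(\frac1m\sum_jA_{y,j}-A_{y,y}\Big)=\frac1{m^2}\sum_{y,j}(A_{y,j}-A_{j,j}).\tag{3}$$

The residues $2Ky$ and $2Kj$ are joined in $\mathbb Z_Q$ by at most $mK/2$ steps of size two. By Lemmas 1 and 3, each step changes the mean of $\ell_h(x,j)$ by at most $2R_n(\mathcal L)$. Each difference in (3) is therefore at most $mKR_n(\mathcal L)$. Let $\eta\to0$. $\square$

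**Proof of Corollary 1.** Let each $\varphi(\cdot,y)$ be $\lambda$-Lipschitz in the Euclidean norm. The vector contraction inequality (Maurer, 2016) gives $R_n(\mathcal L)\le\sqrt2\lambda mR_n(\mathcal F)$ for the induced losses. Choose $n$ with $mKR_n(\mathcal L)\le\gamma$, and apply Theorem 1 to a copy of $[0,mK]^q$ in $c_{00}$. $\square$

**Proof of Corollary 2.** In the first case there are $s>0$ and, for all $q$, linear maps $T:\ell_\infty^q\to E$ with $s\|v\|\le\|Tv\|\le\|v\|$. Given $r$, take $m=2$ and an integer $K\ge1/(2r)$. The map $v\mapsto Tv/(2K)$ sends $[0,2K]^q$ into $\mathcal X$. It sends $K$-separated clusters to clusters of radius at most $r$ whose centers are at least $s$ apart.

Let $\mathcal G$ be a soft completion of $\mathcal C(r,s)$. Apply Theorem 1 to the losses $-y\,g(Tv/(2K))$ with $y=\pm1$. Some $g$ has expected loss $-1$, while the loss on random labels is zero. Hence $R_n(\mathcal G)\ge1/(2K)$ for all $n$.

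In the second case, the unit sphere of $E$ is uniformly homeomorphic to that of $\ell_2$ (Odell & Schlumprecht, 1994). Radial extension gives a uniform homeomorphism $\psi$ of the unit balls. Choose $s'>0$ so that distances at least $s$ become at least $s'$. Then choose $r<s/2$ so that distances at most $r$ become at most $s'/4$.

The hyperplane bisecting $\psi(c_+)$ and $\psi(c_-)$ separates the two clusters with margin $s'/4$. Dividing its signed distance by $s'/4$ and clipping gives a soft completion with $R_n=O(1/(s'\sqrt n))$. $\square$

## B. Proof of Theorem 2

We first compare different sample sizes.

**Lemma 4.** For all $n,k\ge1$, we have $R_n(\mathcal G)\ge\frac12\min\{1,\sqrt{k/n}\}\,R_k(\mathcal G)$.

**Proof of Lemma 4.** If $n\le k$, an average of $k$ terms is the mean of its averages over $n$-element subsets. Hence $R_k\le R_n$.

If $n>k$, repeat each of $k$ given points $t=\lfloor n/k\rfloor\ge n/(2k)$ times, and fill the remaining places arbitrarily. The signs attached to the $i$-th point sum to $\sigma_iS_i$. Here $\sigma_i$ is a uniform sign independent of $S_i\ge0$, and $\mathbb ES_i\ge\sqrt{t/2}$ by Khintchine's inequality. Applying Jensen's inequality to the $S_i$ and the remaining signs gives

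$$R_n\ge\frac kn\sqrt{t/2}\,R_k\ge\frac12\sqrt{k/n}\,R_k.\qquad\square$$

**Proof of Theorem 2.** For the first part we use the one-inclusion predictor (Haussler et al., 1994; Alon et al., 2021). It assigns a function $b_S:\mathcal X\to\{\pm1\}$ to each set $S$ of labeled examples. Suppose $S$ is formed from $k$ independent draws from a distribution on $\{x:h(x)\ne*\}$, labeled by $h\in\mathcal P$. Then the expected error of $b_S$ is at most $d/(k+1)$.

Let $\mathcal B=\{b_S:|S|\le4d\}$. There are $2N$ labeled examples, so

$$|\mathcal B|\le\sum_{i\le4d}\binom{4N}{i}\le(eN/d)^{4d}.$$

For each $h$ and each distribution on $\{h\ne*\}$, some $b\in\mathcal B$ satisfies $\mathbb E[h(x)b(x)]\ge1/2$. By the minimax theorem, some $\bar b_h\in\operatorname{conv}\mathcal B$ satisfies $h(x)\bar b_h(x)\ge1/2$ whenever $h(x)\ne*$.

Clipping $2\bar b_h$ to $[-1,1]$ gives a soft completion. By (1), its complexity is at most $2\sqrt{8d\ln(eN/d)/n}$. It is also at most one, which proves the first part.

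For the second part, suppose first that $N\ge10d$, and let $k=\lfloor\log_{10}(N/d)\rfloor$. Consider the one-mistake class $\mathcal P_5(\mathbb Z_{10}^k)$, and let $\nu$ be uniform on $\{\pm1\}\subset\mathbb Z_{10}$. By Lemma 2, consecutive members of

$$[\nu^{(1)}],\quad[\nu^{(3)}],\quad[\nu^{(5)}]$$

are $k$-linked. The first is supported on positive entries and the last on negative entries.

Take $d$ disjoint copies of the instance space, and let a concept choose one center in each copy. Pad the domain to size $N$ with instances that are always $*$. This class is learnable with at most $d$ mistakes, so its VC dimension is at most $d$.

Define $\mu_t$ as follows. Choose a copy uniformly, draw its center and the instance from $[\nu^{(t)}]$, and draw the other centers independently and uniformly.

Consecutive members of $\mu_1,\mu_3,\mu_5$ are $kd$-linked. To see this, split $\sigma$ into $d$ groups of $k$ signs, assign the groups to the copies by a uniform permutation, and use independent witnesses from Lemma 2. The centers in the other copies have the required law because each $h_\sigma$ in that lemma is uniform.

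A soft completion has mean $1$ under $\mu_1$ and mean $-1$ under $\mu_5$. Lemma 1 gives $R_{kd}\ge1/2$.

If $N<10d$, take all sign patterns on $d$ instances and set $k=1$. Then $R_{kd}=1$. In both cases $\ln(eN/d)\le6k$, so Lemma 4 gives

$$R_n\ge\tfrac14\min\{1,\sqrt{kd/n}\}\ge\kappa_n/10.\qquad\square$$

## C. Proof of Theorem 3

Define the *level* $\lambda(c,x)$ as the least integer $j\ge0$ with $\operatorname{dist}(c,x)\le3^j$, truncated at $L$. The **level completion** consists of the functions

$$g_c(x)=1-2\lambda(c,x)/L.$$

It is a soft completion because $K>3^{L-1}$. We need two lemmas.

**Lemma 5.** Fix $x_1,\dots,x_n$. Suppose $\lambda(c,x_i)$ and $\lambda(c',x_i)$ are both minimized at $i=i_0$, with minimum values $a$ and $a'$. Then

$$|\lambda(c,x_i)-\lambda(c',x_i)|\le|a-a'|+1\qquad\text{for all }i.$$

**Proof of Lemma 5.** Let $b=\lambda(c,x_i)\ge a$ and $b'=\max\{a',b\}$, so that $b'\le b+|a-a'|$. If $b'<L$, the path $c',x_{i_0},c,x_i$ gives

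$$\operatorname{dist}(c',x_i)\le3^{a'}+3^a+3^b\le3^{b'+1}.$$

Thus $\lambda(c',x_i)\le b'+1$. This also holds when $b'=L$. Exchange $c$ and $c'$ for the other direction. $\square$

**Lemma 6.** For all $L,n\ge1$ there are a finite metric space $X_{L,n}$ and laws $\mu_0,\dots,\mu_L$ on pairs of its points such that $\mu_j$ is supported on pairs at distance $3^j$ and consecutive laws are $n$-linked.

**Proof of Lemma 6.** Let $Q=2\cdot3^L$. By induction on $j\le L$, we construct negation-invariant laws $\nu_0,\dots,\nu_j$ on $\mathbb Z_Q^{n^j}$. Each $\nu_a$ is supported at distance $3^a$ from zero, and consecutive $[\nu_a]$ are $n$-linked.

For $j=0$, take $\nu_0$ uniform on $\{\pm1\}$. To pass from $j$ to $j+1$, use

$$\nu_0^{\otimes n},\ \dots,\ \nu_j^{\otimes n},\ \nu_j^{(3)}.$$

The existing links persist under products, and Lemma 2 with $t=2$ gives the new link. Products preserve the distances. Tripling one block raises the distance to $3^{j+1}$, since $3^{j+1}\le Q/2$. At $j=L$, put $\mu_a=[\nu_a]$. $\square$

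**Proof of Theorem 3.** Given a sample, group the centers by a minimizing index $i_0$ and the minimum level $a$. There are at most $n(L+1)$ groups. By Lemma 5, within a group the values $g_c(x_i)$ lie in an interval of length $2/L$ for each $i$. Apply (1) to the vectors of midpoints. This proves the first part.

For the second part, embed $X_{L,n}$ in $c_{00}$. Any soft completion has mean $1$ under $\mu_0$. It has mean $-1$ under $\mu_L$, since $3^L\ge K$. Summing Lemma 1 along the chain gives $2\le2LR_n$. $\square$

## D. Proof of Theorem 4

For $L\ge2$, write $\mathcal B(L,n)=\mathcal P_{3^L}(X_{L,n})$. This is a finite one-mistake class.

In a *disjoint union* of classes, each concept is $*$ outside its own block. A disjoint union of one-mistake classes is again one, since the four entries in (2) would have to lie in a single block.

**Lemma 7.** Suppose each block $\beta$ of a disjoint union is completed by mapping its concepts and instances into a finite metric space $X_\beta$ and using the level completion with $L_\beta$ levels. Extend these functions by zero outside the block. If $\sup\{|X_\beta|:L_\beta\le J\}<\infty$ for every $J$, the resulting class generalizes.

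**Proof of Lemma 7.** Fix $J$, and let $M_J$ be a finite upper bound for this supremum. A sample of size $n$ meets at most $n$ blocks. Functions from all other blocks vanish on it.

A block with $L_\beta\le J$ has at most $M_J$ distinct functions. In a block with $L_\beta>J$, group the centers by $i_0$ and $\lfloor Ja/L_\beta\rfloor$, using the sample points in that block. By Lemma 5, this gives $n(J+1)$ vectors that cover the block within $1/J+1/L_\beta\le2/J$.

For fixed $J$, the total number of vectors is $O(n^2)$. By (1), $\limsup_nR_n\le2/J$, and $J$ is arbitrary. $\square$

For a nonempty sequence $s=(s_1,\dots,s_r)$ of positive integers, let $\mathcal P_s$ be the product of the classes $\mathcal B(j+1,s_j)$ for $j\le r$. Its concepts and instances are tuples. An entry is $+1$ if all components are $+1$, is $-1$ if all components are $-1$, and is $*$ otherwise. A pattern (2) would occur in the first component, so $\mathcal P_s$ is a one-mistake class.

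**Lemma 8.** Every soft completion $\mathcal G$ of $\mathcal P_s$ satisfies

$$\sum_{j=1}^r(j+1)R_{s_j}(\mathcal G)\ge1.$$

**Proof of Lemma 8.** Start from the product of the initial laws of Lemma 6, which is supported on positive entries. For $j=1,\dots,r$, move component $j$ along its chain of $j+1$ steps while keeping the other laws fixed. Each such step is an $s_j$-link, because every law is linked to itself and links persist under products. The final law is supported on negative entries. Sum Lemma 1 over all steps. $\square$

**Proof of Theorem 4.** For the first part, take the disjoint union of the classes $\mathcal B(L_n,n)$ with $L_n=\lfloor1/r_n\rfloor\ge2$. Lemmas 1 and 6 give $R_n\ge1/L_n\ge r_n$ for every soft completion. Since $L_n\to\infty$, Lemma 7 gives a generalizing one.

For the second part, let $\mathcal S$ be the set in question. A soft completion can be recorded as a matrix in $[-1,1]^{\mathbb N\times\mathbb N}$, with one row for each concept. Agreement with $\mathcal P$, exclusion of (2), and $R_n\to0$ are all Borel conditions. Thus $\mathcal S$ is a projection of a Borel set, and so is analytic.

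A *tree* is a set of finite sequences of positive integers that is closed under taking prefixes. The trees with an infinite branch form a complete analytic set (Kechris, 1995, Section 27.A). We reduce this set to $\mathcal S$.

Given a tree $T$, call $s$ *active* if there is no $t\in T$ of the same length with $t_j\le s_j$ for all $j$. Form the disjoint union of all the classes $\mathcal P_s$, and replace every entry of each inactive block by $*$. Call the result $\mathcal P_T$.

This is a one-mistake class on fixed countable sets of rows and columns. Each entry depends on the membership of finitely many sequences in $T$, so $T\mapsto\mathcal P_T$ is continuous. It remains to show that $T$ has an infinite branch exactly when $\mathcal P_T\in\mathcal S$.

Suppose $T$ has a branch $(b_1,b_2,\dots)$. Every active $s$ then has an index $j$ with $s_j<b_j$. Complete $\mathcal P_s$ by the level completion of that component alone. For each $J$, the blocks completed with at most $J$ levels use only the finitely many spaces $X_{j+1,k}$ with $j<J$ and $k<b_j$. Use the zero function for inactive blocks, which adds one vector to the covers in Lemma 7. That lemma gives $\mathcal P_T\in\mathcal S$.

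Conversely, suppose $\mathcal P_T$ has a generalizing soft completion $\mathcal G$. Choose integers $b_j$ with

$$(j+1)R_{b_j}(\mathcal G)<2^{-j}.$$

By Lemma 8, no prefix $(b_1,\dots,b_r)$ is active. Hence the subtree $\{t\in T:t_j\le b_j\text{ for all }j\}$ has a node at every depth. It is finitely branching, so König's lemma gives an infinite branch. $\square$
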